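\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}

\title{The Sample Cost of Superiority: Minimax Checkpoint Selection with Decision-Aware Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scoring rule is superior if it scores every correctly classified forecast better than every misclassified one. Such rules were proposed for choosing among checkpoints on a validation set. We determine how much validation data the requirement costs. When one of $m$ checkpoints is the true conditional distribution, the Brier and logarithmic scores select with regret $O(\log m/n)$ from $n$ examples. With three or more classes, no superior rule improves on the order $\sqrt{\log m/n}$, whether or not it is proper, built from a penalty, or tuned to $n$. Under a margin condition with exponent $\alpha$, the best rate is $(\log m/n)^{(1+\alpha)/(2+\alpha)}$. For two checkpoints we also find the exact constant. The minimax regret over all superior rules is asymptotic to $\kappa\sigma^\ast/\sqrt n$, where $\kappa\approx0.170$ and $\sigma^\ast$ has a closed form. It equals $1/4$ for Brier regret from eight classes onward, and about $1.114$ for logarithmic regret from twenty-six onward. A constant misclassification penalty $\lambda$ gives $\kappa\lambda/\sqrt n$, so even the infimal one is suboptimal, in the logarithmic case by a factor unbounded in the number of classes. We construct strictly proper superior rules that approach the optimum.
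\end{abstract}

\section{Introduction}

A validation score has to separate good checkpoints from bad ones using a limited number of labelled examples. Any property demanded of the score therefore raises a statistical question: how many more examples are needed once the demand is met? This paper answers that question for \emph{superiority}, the demand that a correct classification always receive a better score than an incorrect one.

\citet{agw} introduced superiority, observed that the Brier and logarithmic scores lack it, and restored it by charging a constant penalty for each misclassification. \citet{source}, which we call the source paper, found the infimum $\lambda^\ast$ of the constant penalties that work. Its Section 10.2 notes that the penalised score is discontinuous, and that it has no bound on what this does to the selected checkpoint. One could analyse the penalised score alone. We ask instead what the \emph{best} superior rule can do, since a different rule might avoid the damage.

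No rule avoids it. Take two forecasts on opposite sides of an argmax tie. They are nearly equal, so any gap between their scores is noise for the purpose of estimating probabilities. Now take two different tied forecasts, such as $(\frac12,\frac12,0)$ and $(\frac13,\frac13,\frac13)$. The gap between their scores is signal. We show that superiority bounds this signal by that noise. As a result, a regret of $\varepsilon$ takes order $1/\varepsilon^2$ validation examples, where the unpenalised score takes $O(1/\varepsilon)$. With two classes there is only one tied forecast, and the obstruction disappears.

The same comparison shows how to build the best rule. A jump of size $J$ between two tied classes of probability $t$ contributes variance $2tJ^2$, so jumps are cheaper when $t$ is small. The optimal penalty is \emph{tapered}: its jump is proportional to $t^{-1/2}$. The difficulty is to realise this profile with a proper rule that has no other harmful discontinuities.

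Our contributions are the following.
\begin{itemize}
\item A single selection problem on which every superior rule is slow, and a matching upper bound, for every margin exponent (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}).
\item The exact minimax constant for two checkpoints, over all superior rules, for every number of classes and both bases (Theorem~\ref{thm:exact} and Proposition~\ref{prop:closed}).
\item An explicit family of strictly proper superior rules that approaches this constant (Proposition~\ref{prop:taper}), and the exact loss incurred by the published and infimal penalties (Proposition~\ref{prop:constant}).
\end{itemize}

Section~\ref{sec:prelim} sets up the selection problem and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:rate} proves the rates and Section~\ref{sec:exact} the exact constant. Section~\ref{sec:published} evaluates the published rules. The last three sections interpret the results and state their scope.

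\section{Preliminaries}\label{sec:prelim}

Forecasts are points of the probability simplex $\Delta_c$ on $c\ge2$ classes, with vertices $e_1,\dots,e_c$. We write $p_{(1)}\ge p_{(2)}\ge\cdots$ for the sorted coordinates of $p$ and $M(p)$ for its argmax set. The predicted class is $\delta(p)=\min M(p)$; this is the source paper's Convention B. Our lower bounds use only forecasts without ties, so they hold under every convention.

A \emph{scoring rule} is a measurable map $S:\Delta_c\times\{1,\dots,c\}\to(-\infty,\infty]$ with $S(p,\omega)$ finite whenever $p_\omega>0$. Smaller scores are better. Put $S(p,q)=\sum_jq_jS(p,j)$, with $0\cdot\infty=0$. The rule is \emph{proper} if $S(q,q)\le S(p,q)$ for all $p,q$, and \emph{strictly proper} if equality forces $p=q$ \citep{gr}.

\textbf{Definition (superiority).} $S$ is \emph{superior} if $S(p,\omega)<S(p',\omega')$ whenever $\delta(p)=\omega$ and $\delta(p')\ne\omega'$. The class of all superior rules, proper or not, is $\mathcal S$.

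The \emph{base} $B$ is either the Brier score $\|p-e_\omega\|^2$ or the logarithmic score $-\log p_\omega$. Its divergence $D(q,p)=B(p,q)-B(q,q)$ is $\|p-q\|^2$ or $\sum_jq_j\log(q_j/p_j)$. In both cases $D(q,p)\ge\|p-q\|^2$, by Pinsker's inequality in the second. The constant-penalty family is
\[
S_\lambda(p,\omega)=B(p,\omega)+\lambda\one[\delta(p)\ne\omega].
\]
By Theorems 1 and 2 of the source paper, $S_\lambda$ is strictly proper for $\lambda\ge0$, and superior exactly when $\lambda>\lambda^\ast$. Here $\lambda^\ast=\frac12-\frac1c$ for the Brier base and $\lambda^\ast=\log(c/2)$ for the logarithmic base.

\textbf{Definition (selection problem).} A \emph{problem} consists of a random pair $(X,Y)$ and $m\ge2$ checkpoints $f_1,\dots,f_m$, each mapping $X$ to a forecast. The first checkpoint is the conditional distribution of $Y$ given $X$. Given $n$ independent copies $(X_i,Y_i)$, the rule $S$ selects
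\[
\hat\ell\in\arg\min_\ell\sum_{i=1}^nS(f_\ell(X_i),Y_i).
\]
All results hold however ties in this minimum are broken. The \emph{regret} and the \emph{excess error} of checkpoint $\ell$ are
\[
d_\ell=\E D(f_1(X),f_\ell(X)),\qquad
\mathcal E_\ell=\Pr\{\delta(f_\ell(X))\ne Y\}-\Pr\{\delta(f_1(X))\ne Y\}.
\]
For the logarithmic base only, we fix $K\ge c$ and require $f_1\le Kf_\ell$ coordinatewise. Without some such restriction, a checkpoint that is infinitely bad on a rare event makes the worst-case regret infinite.

\textbf{Definition (margin).} Fix $A\ge1$. A problem has \emph{margin exponent} $\alpha\ge0$ if $q=f_1(X)$ satisfies $\Pr\{q_{(1)}-q_{(2)}\le s\}\le As^\alpha$ for all $s>0$.

Every problem has exponent $0$, and a bounded density for the gap gives exponent $1$ for a suitable $A$. Let $R_{n,m,\alpha}(S)$ be the supremum of $\E d_{\hat\ell}$ over problems with exponent $\alpha$. We abbreviate
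\[
R_n(S)=R_{n,2,0}(S),\qquad r=\Big(\frac{\log m}{n}\Big)^{(1+\alpha)/(2+\alpha)}.
\]

\section{Related work}\label{sec:related}

\subsection{Superior rules and checkpoint selection}

The closest work is that of \citet{agw} and the source paper. Both establish pointwise properties of $S_\lambda$ and study selection by experiment. Neither proves a bound on selection regret. \citet{zhu} compare unpenalised scores as selection criteria, also mainly by experiment. We know of no earlier statistical lower bound that covers the class of superior rules.

\subsection{Hold-out selection and margin conditions}

The rate $r$ is the familiar rate for excess \emph{classification error} under the margin condition of \citet{tsybakov}. \citet{bm} show that hold-out selection attains it, and Proposition~\ref{prop:upper} below is an application of their standard argument. \citet{lecue} proves a matching lower bound for selecting among binary classifiers. We borrow his device of letting the covariate carry one independent sign for each candidate. The exponent $2/3$ at $\alpha=1$ is related to the cube-root asymptotics of discontinuous criteria \citep{kp}.

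Our lower bound concerns the regret of the \emph{probabilities}. For that quantity the data do permit the rate $\log m/n$, so no argument based on indistinguishable distributions can give the result. The slow rate has to be derived from the ordering constraint on the score. It also differs from the slow rate of selectors when no candidate is correct \citep{jrt}, since our problems contain the truth.

\subsection{Comparing forecasts and designing scores}

\citet{frongillo} and \citet{coelho} bound the number of observations that any method needs to compare forecasters. \citet{hartline} optimise bounded scoring rules to reward a forecaster's effort. Our constraint and objective differ from theirs. The construction in Section~\ref{sec:exact} uses two known principles: the loss of a Bayes act is a proper score \citep{gd,bg}, and proper scores can be assembled by mixing simple decision problems \citep{schervish}. The Gaussian constant $\kappa$ is familiar from minimax-regret choice between two treatments \citep{hp}.

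\section{Superiority forces the classification rate}\label{sec:rate}

\subsection{Four forecasts}

Let $F=\{p\in\Delta_c:p_1=p_2=p_{(1)}\}$ be the set on which classes $1$ and $2$ tie for the lead, and let $v=(\frac12,\frac12,0,\dots,0)$. For $w\in F$ and $0<h<1$, break the tie in the two possible ways:
\[
w^+=(1-h)w+he_1,\qquad w^-=(1-h)w+he_2.
\]
Given a rule $S$ and a point $p\in F$, define the four \emph{jumps}
\begin{align*}
a_1&=S(v^-,1)-S(v^+,1),& a_2&=S(v^+,2)-S(v^-,2),\\
b_1&=S(p^-,1)-S(p^+,1),& b_2&=S(p^+,2)-S(p^-,2).
\end{align*}

\begin{lemma}[the jumps bound the signal]\label{lem:four}
If $S$ is superior, the jumps are positive and
\begin{align*}
S(p^+,1)-S(v^+,1)&<a_1,& S(p^-,2)-S(v^-,2)&<a_2,\\
S(p^-,1)-S(v^-,1)&<b_1,& S(p^+,2)-S(v^+,2)&<b_2.
\end{align*}
Moreover, $S(p^\chi,y)-S(v^{\chi'},y)<a_y+b_y$ for $y\in\{1,2\}$ and all signs $\chi,\chi'$.
\end{lemma}

\begin{proof}
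The forecasts $v^+,p^+$ predict class $1$, and $v^-,p^-$ predict class $2$. Hence the jumps are positive. Both inequalities on the left rearrange to $S(p^+,1)<S(v^-,1)$. Both on the right rearrange to $S(p^-,2)<S(v^+,2)$. These two statements are instances of superiority. Changing a sign alters the score on $y$ by $a_y$ or $b_y$, which gives the last claim.
\end{proof}

\subsection{One problem that is hard for every superior rule}

We need an elementary lower bound on a binomial tail.

\begin{lemma}\label{lem:signs}
If $W$ is a sum of $N$ independent uniform signs and $1\le k\le N$ is an integer, then $\Pr\{W\le-\frac12\sqrt{Nk}\}\ge24^{-k}$.
\end{lemma}

\begin{proof}
Split the signs into $k$ blocks, each of size at least $N/(2k)$. The sum of a block of size $b$ has second moment $b$ and fourth moment at most $3b^2$. By the Paley--Zygmund inequality and symmetry, it is at most $-\sqrt{b/2}$ with probability at least $1/24$. Require this of every block.
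\end{proof}

\begin{theorem}\label{thm:lower}
For each $\alpha\ge0$ there is a constant $C_\alpha$ with the following property. For every $c\ge3$, $m\ge2$ and $n\ge C_\alpha\log m$, there is a problem with margin exponent $\alpha$ on which every superior rule satisfies
\[
\E d_{\hat\ell}\ge r/C_\alpha\qquad\text{and}\qquad\E\mathcal E_{\hat\ell}\ge r/C_\alpha.
\]
\end{theorem}

\begin{proof}
\emph{The problem.} Take $p=(\frac13,\frac13,\frac13,0,\dots,0)$ and
\[
k=\max\{1,\lfloor\log_{24}(m-1)\rfloor\},\qquad h=(\beta k/n)^{1/(2+\alpha)},\qquad\theta=h^\alpha/3,
\]
where $\beta$ is a small absolute constant fixed below. Note that $k$ is of order $\log m$ and that $n\theta=\beta k/(3h^2)$. If $C_\alpha$ is large enough, then $h\le1/4$ and $n\theta\ge32k$.

The covariate consists of a type and of uniform signs $\chi_1,\dots,\chi_m$, all independent. The checkpoints are as follows, and $Y$ is drawn from $f_1(X)$.
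\begin{center}
\begin{tabular}{lccc}
\hline
Type & Probability & $f_1$ & $f_\ell$, $\ell\ge2$\\
\hline
I & $\theta$ & $v^{\chi_1}$ & $v^{\chi_\ell}$\\
II & $\theta$ & $p^{\chi_1}$ & $p^{\chi_\ell}$\\
III & $\theta h$ & $v^{\chi_1}$ & $p^{\chi_\ell}$\\
IV & the rest & $e_1$ & $e_1$\\
\hline
\end{tabular}
\end{center}
The gap of $f_1$ is $h$ on a set of probability at most $h^\alpha$, and $1$ elsewhere. So the margin condition holds. Also $f_1\le3f_\ell$, so the problem is allowed for both bases.

Let $\ell\ge2$. On type III the third coordinates of $f_1$ and $f_\ell$ differ by at least $1/4$, so $d_\ell\ge\theta h/16$. Types I and II give $\mathcal E_\ell\ge\theta h$. Since $\theta h$ is of order $r$, it remains to bound $\Pr\{\hat\ell\ne1\}$ below by an absolute constant.

\emph{Two kinds of examples.} Generate a label of type I or II in two steps. With probability $h$ the example is \emph{informative}, and $Y=\delta(f_1(X))$. Otherwise it is \emph{blind}, and $Y$ is drawn from $v$ (type I) or $p$ (type II), independently of the signs.

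Fix a superior rule and let $J$ be its largest jump. This jump belongs to one type, I or II, and one label $y\in\{1,2\}$. Let $N$ count the blind examples with that type and label. It is binomial with mean at least $n\theta/4$. By Chebyshev's inequality, $N\ge n\theta/8\ge k$ with probability at least $1/2$.

Let $N'$ count the examples that are informative or of type III, so that $\E N'=3n\theta h=\beta k/h$. On each of them, any checkpoint scores at most $2J$ more than $f_1$, by Lemma~\ref{lem:four}.

\emph{The blind examples.} Condition on the types, on which examples are blind, and on the labels of the blind examples. The total score of checkpoint $\ell$ on the blind examples is then a constant common to all $\ell$, plus
\[
\tfrac J2W_\ell+V_\ell.
\]
Here $W_\ell$ is a sum of $N$ uniform signs, $V_\ell$ is symmetric, and all $2m$ variables are independent. Let $\ell^\ast$ be the first minimiser of $W_\ell$ over $\ell\ge2$. We have $(m-1)24^{-k}\ge1/24$. So when $N\ge k$, Lemma~\ref{lem:signs} shows that
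\[
W_{\ell^\ast}\le-\tfrac12\sqrt{Nk},\qquad V_{\ell^\ast}\le0,\qquad\tfrac J2W_1+V_1\ge0
\]
hold together with conditional probability at least $\pi_0=\frac14(1-e^{-1/24})$. On this event, the total score of $\ell^\ast$ minus that of checkpoint $1$ is at most $J(2N'-\frac14\sqrt{Nk})$.

If $N\ge n\theta/8$, then $\sqrt{Nk}\ge(k/h)\sqrt{\beta/24}$. By Markov's inequality,
\[
\Pr\big\{N'\ge\tfrac18(k/h)\sqrt{\beta/24}\big\}\le8\sqrt{24\beta}.
\]
Choose $\beta$ so that the right side is at most $\pi_0/4$. Then $\ell^\ast$ strictly beats checkpoint $1$ with probability at least $\pi_0/2-\pi_0/4=\pi_0/4$.
\end{proof}

\subsection{Matching upper bounds}

Write $u_-=\max(-u,0)$. In this subsection, $C$ denotes constants that depend only on $\alpha$, $A$, a fixed penalty $\lambda$, and, for the logarithmic base, $K$.

\begin{lemma}\label{lem:moment}
In any problem, $U=B(f_\ell(X),Y)-B(f_1(X),Y)$ satisfies $\E[U^2e^{U_-/2}]\le Cd_\ell$. Also $d_\ell\le C$.
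\end{lemma}

\begin{proof}
For the Brier base, $|U|\le2$ and $|U|\le2\sqrt2\,\|f_\ell(X)-f_1(X)\|$. For the logarithmic base, $U\le\log K$ and $\E e^{-U}\le1$. Take expectations in the inequality $u^2e^{u_-/2}\le C(e^{-u}-1+u)$, which holds for $u\le\log K$.
\end{proof}

\begin{proposition}\label{prop:upper}
On every problem with margin exponent $\alpha$:
\begin{enumerate}
\item[(i)] $S_\lambda$, for fixed $\lambda>0$, has $\E d_{\hat\ell}\le Cr$ and $\E\mathcal E_{\hat\ell}\le Cr$;
\item[(ii)] $B$ and $S_{1/n}$ have $\E d_{\hat\ell}\le C\log m/n$ and $\E\mathcal E_{\hat\ell}\le Cr$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\ell$, and put $q=f_1(X)$ and $f=f_\ell(X)$. The difference $G=S_\lambda(f,Y)-S_\lambda(q,Y)$ has mean $\mu_\ell=d_\ell+\lambda\mathcal E_\ell\le C$. Lemma~\ref{lem:moment} and the inequality $e^{u_-/2}\le e^{1/2}+u^2e^{u_-/2}$ give
\begin{equation}\label{eq:moment}
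\E[G^2e^{G_-/2}]\le C\big(d_\ell+\lambda^2\Pr\{\delta(f)\ne\delta(q)\}\big).
\end{equation}
The variable $\Gamma=q_{(1)}-q_{\delta(f)}$ has mean $\mathcal E_\ell$. It is at least $q_{(1)}-q_{(2)}$ when $\delta(f)\ne\delta(q)$. Hence
\[
\Pr\{\delta(f)\ne\delta(q)\}\le\inf_{s>0}(As^\alpha+\mathcal E_\ell/s)\le C\mathcal E_\ell^{\alpha/(1+\alpha)}.
\]
So \eqref{eq:moment} is at most $C\mu_\ell^\zeta$. In case (i) this holds with $\zeta=\alpha/(1+\alpha)$. In case (ii) it holds with $\zeta=1$, provided $\mu_\ell\ge1/n$.

For $0<s\le1/2$, Taylor's theorem gives $\E e^{-sG}\le1-s\mu_\ell+Cs^2\mu_\ell^\zeta$. Take $s$ to be a small multiple of $\mu_\ell^{1-\zeta}$. Chernoff's bound and a union bound yield
\[
\Pr\{\mu_{\hat\ell}>x\}\le m\exp(-nx^{2-\zeta}/C)\qquad(x\ge1/n).
\]
Integrating gives $\E\mu_{\hat\ell}\le C(\log m/n)^{1/(2-\zeta)}$. This proves (i) and the first half of (ii).

For the second half we use a comparison inequality in the manner of \citet{at}. Since $\Gamma\le\sqrt2\,\|f-q\|$, we have $\mathcal E_\ell\le As^{1+\alpha}+2d_\ell/s$ for all $s>0$. Thus $\mathcal E_\ell\le Cd_\ell^{(1+\alpha)/(2+\alpha)}$, and Jensen's inequality finishes the proof.
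\end{proof}

\begin{corollary}[the minimax rate]\label{cor:rate}
For $c\ge3$ and $n\ge C_\alpha\log m$,
\[
\inf_{S\in\mathcal S}R_{n,m,\alpha}(S)\asymp\Big(\frac{\log m}{n}\Big)^{(1+\alpha)/(2+\alpha)},
\qquad\text{whereas}\qquad R_{n,m,\alpha}(B)\le C\,\frac{\log m}{n}.
\]
For the Brier base the constants do not depend on $c$. For $c=2$, the infimum is at most $C\log m/n$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:lower} with Proposition~\ref{prop:upper} for a fixed $\lambda>\lambda^\ast$. For the Brier base, $\lambda=1$ serves for every $c$. At $c=2$ we have $\lambda^\ast=0$, so $S_{1/n}$ is superior.
\end{proof}

\section{The exact constant and the tapered family}\label{sec:exact}

\subsection{The constant}

From now on $c\ge3$ is fixed, there are two checkpoints, and no margin condition is imposed. With $\Phi$ the standard normal distribution function, put
\begin{equation}\label{eq:sigma}
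\kappa=\max_{z\ge0}z\Phi(-z)\approx0.170,\qquad
\sigma^\ast=\max_{p\in F}\frac{2D(v,p)}{1+(2p_1)^{-1/2}}.
\end{equation}

\begin{proposition}[closed forms]\label{prop:closed}
For the Brier base,
\[
\sigma^\ast=\sqrt{2/c}-2/c\quad(c\le8),\qquad\sigma^\ast=\tfrac14\quad(c\ge8).
\]
For the logarithmic base, let $x_0\approx0.27846$ be the root of $1+x+\log x=0$. Then
\[
\sigma^\ast=\frac{2\log(c/2)}{1+\sqrt{c/2}}\quad(c\le25),\qquad\sigma^\ast=4x_0\approx1.114\quad(c\ge26).
\]
In both cases $\sigma^\ast<\lambda^\ast$.
\end{proposition}

\begin{proof}
Put $t=p_1$ and $x=\sqrt{2t}$, so that $x$ ranges over $[\sqrt{2/c},1]$. For the Brier base,
\[
D(v,p)=\tfrac12(1-2t)^2+\sum_{j\ge3}p_j^2\le\tfrac12(1-2t)^2+t(1-2t)=\tfrac12-t,
\]
with equality when $p$ is uniform on its support. The ratio in \eqref{eq:sigma} is therefore at most $x(1-x)$. This is largest at $t=1/\min(c,8)$, where equality is available.

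For the logarithmic base, $D(v,p)=-2\log x$ and the ratio is $-4x\log x/(1+x)$. Its derivative has the sign of $-(1+x+\log x)$, and its value at $x_0$ is $4x_0$. The point $x_0$ is feasible exactly when $c\ge2/x_0^2\approx25.8$.

Finally, these formulas show that $\max_{p\in F}D(v,p)=\lambda^\ast$. The denominator in \eqref{eq:sigma} exceeds $2$ for $p\ne v$.
\end{proof}

\subsection{No superior rule does better}

\begin{proposition}\label{prop:sharp-lower}
Every sequence of superior rules $S^{(n)}$ satisfies $\liminf_n\sqrt n\,R_n(S^{(n)})\ge\kappa\sigma^\ast$.
\end{proposition}

\begin{proof}
Fix $p\in F\setminus\{v\}$ and $z>0$. Put $t=p_1$ and $g=\frac12(1+(2t)^{-1/2})$. Form the jumps of $S=S^{(n)}$ with $h=n^{-2}$. Rescaling $S$ does not affect selection, so assume that
\[
\max\big\{\tfrac12(a_1^2+a_2^2),\ t(b_1^2+b_2^2)\big\}=1.
\]
Let $w=v$ if the first term attains the maximum, and $w=p$ otherwise. Each jump is at most $t^{-1/2}$. By Cauchy--Schwarz,
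\begin{equation}\label{eq:mean}
\tfrac14(a_1+a_2+b_1+b_2)\le g.
\end{equation}

Let $\chi$ be a uniform sign. Independently of it, with probability $z/\sqrt n$, an example is of \emph{signal} type and $(f_1,f_2)=(v^\chi,p^\chi)$. Otherwise it is of \emph{noise} type and $(f_1,f_2)=(w^\chi,w^{-\chi})$. For large $n$ we have $f_1\le cf_2$, so this problem is allowed for both bases. Its second checkpoint has
\[
\sqrt n\,d_2\ge zD(v,p)-o(1).
\]
We may draw the labels from $v$ on signal examples and from $w$ on noise examples, independently of $\chi$. This changes the law of the sample by at most $nh\to0$ in total variation.

Consider the total score of $f_2$ minus that of $f_1$, and fix $x>zg$. By Lemma~\ref{lem:four}, a signal example contributes at most $a_1$, $a_2$, $b_1$ or $b_2$, according to the four equally likely values of $(\chi,Y)$. The sum of these bounds has mean at most $zg\sqrt n$, by \eqref{eq:mean}, and variance $O(\sqrt n)$. So the signal examples contribute at most $x\sqrt n$ with probability tending to one.

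A noise example contributes $\chi\,(S(w^-,Y)-S(w^+,Y))$. Let $V$ sum these terms over examples with $Y\in\{1,2\}$, and let $V'$ sum the rest. Given all types and labels, $V$ and $V'$ are independent and symmetric. The terms of $V$ are bounded by $t^{-1/2}$. By our normalisation, its conditional variance divided by $n$ tends to $1$ in probability. The Berry--Esseen theorem, applied conditionally, gives
\[
\Pr\{V+V'<-x\sqrt n\}\ge\E\,\Phi(-x-V'/\sqrt n)-o(1)\ge\Phi(-x)-o(1).
\]
The last step uses the symmetry of $V'$ and the inequality $\Phi(-x-u)+\Phi(-x+u)\ge2\Phi(-x)$, valid for $x\ge0$. No bound on $V'$ is needed.

Thus $f_2$ is selected with probability at least $\Phi(-x)-o(1)$. Letting $x\downarrow zg$ gives
\[
\liminf_n\sqrt n\,R_n(S^{(n)})\ge zD(v,p)\,\Phi(-zg).
\]
The maximum over $z$ is $\kappa D(v,p)/g$. Its maximum over $p$ is $\kappa\sigma^\ast$.
\end{proof}

\subsection{What a proper penalty costs}

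For a bounded scoring rule $T$, define its \emph{local oscillation} by
\[
\osc(T)^2=\lim_{u\downarrow0}\ \sup_{\|p-q\|\le u}\ \sum_jq_j\big(T(p,j)-T(q,j)\big)^2.
\]

\begin{lemma}\label{lem:osc}
If $T$ is bounded and proper, then $\limsup_n\sqrt n\,R_n(B+T)\le\kappa\osc(T)$.
\end{lemma}

\begin{proof}
Take any sequence of problems, indexed by $n$. Write the score of $f_2$ minus that of $f_1$ on one example as $G=U+U'$, where $U$ comes from $B$ and $U'$ from $T$. Propriety gives $\E G\ge d_2$. The expected regret is therefore at most
\begin{equation}\label{eq:regret}
d_2\Pr\Big\{n^{-1/2}\sum_{i=1}^n(G_i-\E G)\le-\sqrt n\,d_2\Big\}.
\end{equation}
Pass to a subsequence on which $\sqrt n\,d_2\to z\in[0,\infty]$. If $z=0$, then \eqref{eq:regret} is $o(n^{-1/2})$. The same holds if $z=\infty$, by Chebyshev's inequality, because $\E G^2$ is bounded.

Suppose $0<z<\infty$. Then $d_2\to0$. So $\E U^2\to0$ by Lemma~\ref{lem:moment}, and $f_2(X)-f_1(X)\to0$ in probability. As $T$ is bounded, $\limsup\E U'^2\le\osc(T)^2$. Pass to a further subsequence on which $\operatorname{Var}U'\to s^2$. By Lindeberg's theorem, $\sqrt n$ times \eqref{eq:regret} tends to $z\Phi(-z/s)$, read as $0$ if $s=0$. This is at most $\kappa s\le\kappa\osc(T)$.
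\end{proof}

\subsection{The tapered family}

We need a proper penalty whose jump at a tie of height $t$ is about $\sigma/\sqrt{2t}$. Simply multiplying the error indicator by a function of the forecast does not in general preserve propriety. We instead mix decision problems, each of which has a jump only at ties below a chosen height.

Fix a non-integer $\rho\in(2,c)$ and $\eta\in(0,1)$. A decision maker has two kinds of action.
\begin{itemize}
\item \emph{Commit} to a class $i$. The loss is $-(1-\eta)$ if $\omega=i$, and $1$ otherwise.
\item \emph{Hedge} on a set $H$ of classes with $2\le|H|<\rho$. The loss is $0$ if $\omega\in H$, and $(\rho-2+\eta)/(\rho-|H|)$ otherwise.
\end{itemize}
Let $T_{\rho,\eta}(p,\omega)$ be the loss of an action that minimises expected loss under $p$. We commit to $\delta(p)$ whenever that is optimal, and otherwise take the first optimal hedge in a fixed list. By construction, $T_{\rho,\eta}$ is proper.

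Under $p$, the best commitment costs $1-(2-\eta)p_{(1)}$. The best hedge of size $k$ uses the $k$ most likely classes and costs
\[
(\rho-2+\eta)s_k,\qquad\text{where}\quad s_k=\frac{\sum_{j>k}p_{(j)}}{\rho-k}.
\]

\begin{lemma}[behaviour at ties]\label{lem:ties}
Suppose $|M(p)|\ge2$, and let $t=p_{(1)}$. If $\rho t<1$, the optimal actions are the commitments to classes in $M(p)$. If $\rho t>1$, every optimal action is a hedge on a set containing $M(p)$.
\end{lemma}

\begin{proof}
Since $\sum_{j>k}p_{(j)}\ge1-kt$, we have
\begin{equation}\label{eq:sk}
s_k\ge t+\frac{1-\rho t}{\rho-k},\qquad\text{with equality for }k\le|M(p)|.
\end{equation}
In particular, the cost of the best pair minus that of the best commitment is $\eta(1-\rho t)/(\rho-2)$.

If $\rho t<1$, this difference is positive and the right side of \eqref{eq:sk} increases with $k$. So no hedge is optimal. If $\rho t>1$, the difference is negative, so no commitment is optimal. In that case $|M(p)|\le1/t<\rho$, and $s_k$ strictly decreases for $2\le k\le|M(p)|$. An optimal hedge thus has at least $|M(p)|$ elements, and it consists of the most likely classes.
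\end{proof}

Each $T_{\rho,\eta}$ has further discontinuities, where one hedge gives way to another action. The next lemma shows that averaging over the parameters removes their effect.

\begin{lemma}[other discontinuities average out]\label{lem:generic}
Fix $p\in\Delta_c$. For Lebesgue-almost every $(\rho,\eta)$, either all optimal actions under $p$ are commitments, or all are hedges and they have identical losses on the support of $p$.
\end{lemma}

\begin{proof}
Suppose a commitment and a hedge of size $k$ are both optimal. Then $1-(2-\eta)p_{(1)}-(\rho-2+\eta)s_k=0$. The left side is affine in $\eta$ with slope $p_{(1)}-s_k$, and this slope vanishes for at most one $\rho$. So this case occurs on a null set.

Suppose hedges of sizes $k\ne k'$ are both optimal. Then $s_k=s_{k'}$. This holds for at most one $\rho$, unless both numerators vanish. If they vanish, both hedges contain the support of $p$ and have loss $0$ there.

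Finally, suppose two distinct hedges of size $k$ are optimal. Then $p_{(k)}=p_{(k+1)}=:x$. If $x=0$, both contain the support. If $x>0$, we show that $s_k=x$, which determines $\rho$. The alternatives contradict optimality:
\begin{itemize}
\item If $s_k<x$, then $\rho-k\ge x/s_k>1$. So size $k+1$ is allowed, and $s_{k+1}=\dfrac{(\rho-k)s_k-x}{\rho-k-1}<s_k$.
\item If $s_k>x$ and $k\ge3$, then $s_{k-1}=\dfrac{(\rho-k)s_k+x}{\rho-k+1}<s_k$.
\item If $s_k>x$ and $k=2$, the hedge costs $1-p_{(1)}-x+\eta s_2>1-p_{(1)}-(1-\eta)x\ge1-(2-\eta)p_{(1)}$, so a commitment is better.\qedhere
\end{itemize}
\end{proof}

\textbf{Definition (tapered penalty).} Let $\sigma>0$ and $0<\gamma<1$. Let $\nu$ be the measure with density $\sigma/(4\sqrt{2\rho})$ on the set $\{\rho\in(2,c):\rho-\lfloor\rho\rfloor>\gamma\}$. Define
\[
T^{\sigma,\gamma}(p,\omega)=\sigma\one[\delta(p)\ne\omega]+\frac1\gamma\int_0^\gamma\!\!\int T_{\rho,\eta}(p,\omega)\,\nu(d\rho)\,d\eta.
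\]
On the range of integration, $|T_{\rho,\eta}|\le c/\gamma$. Thus $T^{\sigma,\gamma}$ is bounded and proper, and $B+T^{\sigma,\gamma}$ is strictly proper. For $t\in[1/c,1/2]$, put $\Lambda(t)=\nu\big((2,1/t)\big)$. Integrating the density gives
\begin{equation}\label{eq:Lambda}
\Lambda(t)\le\frac\sigma2\big((2t)^{-1/2}-1\big),
\end{equation}
and the difference between the two sides tends to $0$ uniformly in $t$ as $\gamma\downarrow0$.

\begin{proposition}\label{prop:taper}
(i) $\osc(T^{\sigma,\gamma})\le\sigma$. (ii) If $\sigma>\sigma^\ast$ and $\gamma$ is small enough, then $B+T^{\sigma,\gamma}$ is superior.
\end{proposition}

\begin{proof}
Write $T=T^{\sigma,\gamma}$.

(i) By compactness, it suffices to consider sequences $p^{(k)}$ and $q^{(k)}$ with a common limit $w$ and constant predicted classes $i$ and $i'$. Both classes lie in $M(w)$. Since $T$ is bounded, classes $j$ with $w_j=0$ contribute nothing in the limit.

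For fixed $(\rho,\eta)$ there are finitely many actions. So the actions chosen at $p^{(k)}$ and $q^{(k)}$ are eventually optimal at $w$. By Lemma~\ref{lem:generic}, for almost every $(\rho,\eta)$ and every $j$ with $w_j>0$, the difference $T_{\rho,\eta}(p^{(k)},j)-T_{\rho,\eta}(q^{(k)},j)$ is eventually constant. It equals $0$ if hedges are optimal at $w$, and
\[
(2-\eta)\big(\one[j=i']-\one[j=i]\big)
\]
if commitments are optimal. If $i=i'$, it is $0$ in both cases, and the limit we must bound is $0$.

If $i\ne i'$, then $w$ is a tie, of height $t$ say. By Lemma~\ref{lem:ties}, commitments are optimal when $\rho t<1$ and hedges when $\rho t>1$. Dominated convergence and \eqref{eq:Lambda} give
\[
\sum_jq^{(k)}_j\big(T(p^{(k)},j)-T(q^{(k)},j)\big)^2\longrightarrow2t\big(\sigma+(2-\gamma/2)\Lambda(t)\big)^2\le\sigma^2.
\]

(ii) Put $\Sigma=B(v,v)$, which is $\frac12$ or $\log2$. First let $\delta(p)\ne i$. Some other coordinate of $p$ is at least $p_i$, and this gives $B(p,i)\ge\Sigma$ for both bases. Also $T_{\rho,\eta}(p,i)\ge0$, because the chosen action is not a commitment to $i$. Hence
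\begin{equation}\label{eq:wrong}
(B+T)(p,i)\ge\Sigma+\sigma.
\end{equation}

Now let $\delta(p)=i$. Moving away from $e_i$ along a line, we can write $p=(1-s)w+se_i$ with $s\in[0,1]$, where $i\in M(w)$ and $|M(w)|\ge2$. Put $t=w_i$. We claim that for $\rho t\ne1$,
\begin{equation}\label{eq:atom}
T_{\rho,\eta}(p,i)\le-(1-\eta)\one[\rho t<1].
\end{equation}
If $s=0$, this is Lemma~\ref{lem:ties}. If $s>0$, that lemma supplies an action that is optimal at $w$ and whose loss on class $i$ equals the right side of \eqref{eq:atom}. The action chosen at $p$ is no better than this one under $w$, and no worse under $(1-s)w+se_i$. So it is no worse on class $i$, which proves the claim.

For both bases, $B(p,i)\le B(w,i)$. Relabel the classes of $w$ so that $i=1$ and $w\in F$. Then $B(w,1)=B(w,2)$, so $B(w,1)=B(w,v)=\Sigma+D(v,w)$. By \eqref{eq:sigma} and \eqref{eq:atom},
\begin{align*}
(B+T)(p,i)&\le\Sigma+\frac{\sigma^\ast}2\big(1+(2t)^{-1/2}\big)-(1-\gamma/2)\Lambda(t)\\
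&=\Sigma+\sigma^\ast-\frac{\sigma-\sigma^\ast}2\big((2t)^{-1/2}-1\big)+o(1)\\
&\le\Sigma+\sigma^\ast+o(1),
\end{align*}
uniformly in $p$ as $\gamma\downarrow0$. For small $\gamma$, this is strictly below the bound in \eqref{eq:wrong}.
\end{proof}

\subsection{Minimaxity}

\begin{theorem}\label{thm:exact}
For every $c\ge3$ and both bases,
\[
\lim_{n\to\infty}\sqrt n\,\inf_{S\in\mathcal S}R_n(S)=\kappa\sigma^\ast.
\]
For each $\sigma>\sigma^\ast$ and all small enough $\gamma$, the rule $B+T^{\sigma,\gamma}$ is strictly proper and superior, does not depend on $n$, and satisfies $\limsup_n\sqrt n\,R_n(B+T^{\sigma,\gamma})\le\kappa\sigma$.
\end{theorem}

\begin{proof}
The second statement follows from Proposition~\ref{prop:taper} and Lemma~\ref{lem:osc}. Letting $\sigma\downarrow\sigma^\ast$ gives the upper bound in the first. For the lower bound, apply Proposition~\ref{prop:sharp-lower} to rules $S^{(n)}$ that come within $1/n$ of the infimum.
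\end{proof}

\section{Relation to the published rules}\label{sec:published}

For constant penalties, the size of the penalty is itself the constant in the worst-case regret.

\begin{proposition}\label{prop:constant}
For $c\ge3$ and $\lambda>0$, $\lim_n\sqrt n\,R_n(S_\lambda)=\kappa\lambda$.
\end{proposition}

\begin{proof}
The penalty $\lambda\one[\delta(p)\ne\omega]$ is proper and has local oscillation at most $\lambda$. So Lemma~\ref{lem:osc} gives the upper bound.

For the lower bound, take $h=n^{-2}$ and $p=(\frac13,\frac13,\frac13,0,\dots,0)$. Let $(f_1,f_2)=(v^+,p^+)$ with probability $z/\sqrt n$, and $(v^+,v^-)$ otherwise. The score difference on one example is bounded. Its variance tends to $\lambda^2$. Both its mean and $d_2$ equal $(zD(v,p)+o(1))/\sqrt n$. By the central limit theorem, $\sqrt n$ times the expected regret tends to $zD(v,p)\,\Phi(-zD(v,p)/\lambda)$. The maximum over $z$ is $\kappa\lambda$.
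\end{proof}

As $\varepsilon\downarrow0$, guaranteeing regret $\varepsilon$ therefore takes about $(\kappa\lambda/\varepsilon)^2$ examples with $S_\lambda$. The best superior rules take about $(\kappa\sigma^\ast/\varepsilon)^2$. Table~\ref{tab:cost} gives the ratio for the infimal penalty and for the penalties of \citet{agw}, which are $(c-1)/c$ and $\log c$.

\begin{table}[htbp]
\centering
\caption{Asymptotic validation size needed by a constant penalty, relative to the best superior rule. The last two columns are $(\lambda/\sigma^\ast)^2$.}
\label{tab:cost}
\begin{tabular}{lrcccc}
\hline
Base & $c$ & $\sigma^\ast$ & $\lambda^\ast$ & Infimal penalty & Published penalty\\
\hline
Brier & 3 & 0.150 & 0.167 & 1.24 & 19.8\\
 & 10 & 0.250 & 0.400 & 2.56 & 13.0\\
 & 47 & 0.250 & 0.479 & 3.67 & 15.3\\
 & 1000 & 0.250 & 0.499 & 3.98 & 16.0\\
\hline
Logarithmic & 3 & 0.365 & 0.405 & 1.24 & 9.1\\
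 & 10 & 0.995 & 1.609 & 2.62 & 5.4\\
 & 47 & 1.114 & 3.157 & 8.03 & 11.9\\
 & 1000 & 1.114 & 6.215 & 31.1 & 38.5\\
\hline
\end{tabular}
\end{table}

For the Brier base, the ratio for the infimal penalty tends to $4$ as $c$ grows. For the logarithmic base it grows like $(\log c)^2$.

\section{Discussion}

\subsection{What superiority buys in this model}

Superiority is motivated by classification accuracy, so one might expect the slower rate for probabilities to be repaid in error. In order of magnitude, it is not. The unpenalised base already has excess error $O(r)$, by Proposition~\ref{prop:upper}(ii). No superior rule has a better worst-case order, by Theorem~\ref{thm:lower}. When the truth is among the checkpoints, the base score thus matches every superior rule in its rate for error and beats every one in its rate for regret.

\subsection{Choosing a rule}

The source paper shows that all constant penalties above $\lambda^\ast$ carry the same pointwise guarantees. Proposition~\ref{prop:constant} separates them: worst-case validation size is quadratic in the penalty. Tapering gives a further constant-factor gain, and Theorem~\ref{thm:exact} shows that nothing gives more. To recover the fast worst-case rate with three or more classes, one must give up either superiority or selection by the mean score.

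\section{Limitations}

\subsection{The truth is one of the checkpoints}

This assumption makes the lower bounds stronger, since they carry over to any larger class of problems. The upper bounds depend on it. When every checkpoint is imperfect, the most accurate one need not have the best probabilities, and a penalty may well improve accuracy. Our results neither contradict nor explain the source paper's experiments in that setting.

\subsection{The constant is asymptotic and concerns two checkpoints}

For $m>2$ or $\alpha>0$ we determine the rate but not the constant. The limit in Theorem~\ref{thm:exact} is taken with $c$, $K$, $\sigma$ and $\gamma$ fixed. For small $\gamma$ the tapered rule is steep near ties, so its advantage may appear only at large $n$. We have not tested it on data. All our bounds are worst-case statements, and problems whose forecasts stay away from ties can be much easier.

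\section{Conclusion}

With three or more classes, superiority ties a score's sensitivity to probabilities to the size of its jumps at argmax ties. Selecting a probability forecaster with any superior rule then proceeds at the rates of classification, and the worst-case validation size grows from $O(1/\varepsilon)$ to order $1/\varepsilon^2$. For two checkpoints the least possible cost is given exactly by $\sigma^\ast$. It stays bounded as the number of classes grows, and it is approached by tapered strictly proper rules but by no constant penalty.

\end{document}
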